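# The gap sequences of the composition of two resolvents

Claude

*Autonomous unpublished manuscript*

## Abstract

The resolvents of two maximal monotone operators on a Hilbert space are applied alternately, and $d_n$ denotes the gap between the two iterates at step $n$. When the composition has a fixed point, Bauschke, Combettes, and Reich proved that $\sum\|d_n-u\|^2<+\infty$, where $u$ is determined by a dual inclusion. We show that $\sum n\|d_{n+1}-d_n\|^2<+\infty$ as well. Conversely, every sequence that satisfies these two conditions and lies in a closed subspace of infinite codimension is the gap sequence of such a problem. It follows that $\|d_n-u\|=o(n^{-1/4})$ and that this rate is optimal in infinite dimension. In dimension $D$, the best uniform exponent is $1/4+\Theta(1/D)$. Under the same codimension restriction, we characterize the gap sequences when no fixed point is assumed, and those of alternating proximal minimization when the objective is bounded below or has a minimizer.

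**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 90C25.

**Keywords:** Convergence rate, duality, gap sequence, monotone operator, proximity operator, quadratic variation, resolvent.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$, and fix $\gamma\in\,]0,+\infty[$. Given maximal monotone operators $A$ and $B$ on $\mathcal H$, we study the iteration

$$x_0\in\mathcal H\quad\text{and}\quad(\forall n\in\mathbb N)\quad y_n=J_{\gamma B}x_n,\quad x_{n+1}=J_{\gamma A}y_n,\tag{1}$$

where $J_A=(\mathrm{Id}+A)^{-1}$ and $\mathbb N=\{0,1,\dots\}$. Its purpose is to find a point of $S=\{(x,y)\mid y=J_{\gamma B}x,\ x=J_{\gamma A}y\}$. Put

$$d_n=y_n-x_n\quad\text{and}\quad d_n'=x_{n+1}-y_n,\tag{2}$$

and call $d=(d_n)_{n\in\mathbb N}$ the *gap sequence* of $(A,B,x_0)$.

If $S\neq\varnothing$, then $y-x$ takes a single value $u$ on $S$, and $(u,-u)$ solves a dual inclusion. The main theorem of Bauschke, Combettes, and Reich [3, Theorem 3.3] asserts that $(x_n,y_n)$ converges weakly to a point of $S$ and that $(d_n,d_n')\to(u,-u)$ with square summable errors. The best general rate for these errors that we know of is $O(n^{-1/4})$, which follows from work of Ariza-Ruiz, López-Acedo, and Nicolae [2].

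Our goal is to strengthen the dual conclusions of [3] to necessary and sufficient conditions. For a sequence $d$ and $s\in\{0,1,2\}$, set

$$W_s(d)=\sum_{n\in\mathbb N}(n+1)^s\|d_{n+1}-d_n\|^2,\qquad V(d)=\sup_{n_0<\dots<n_k}\ \sum_{i=1}^k\|d_{n_i}-d_{n_{i-1}}\|^2.\tag{3}$$

Thus $V(d)$ is the quadratic variation of $d$. Let $\Gamma_0(\mathcal H)$ denote the proper lower semicontinuous convex functions on $\mathcal H$. When $A=\partial f$ and $B=\partial g$ with $f,g\in\Gamma_0(\mathcal H)$, iteration (1) is alternating minimization of

$$\Phi(x,y)=f(x)+g(y)+\frac1{2\gamma}\|x-y\|^2.\tag{4}$$

We obtain the following descriptions.

| Class of problems | Condition on $d$ | Result |
|---|---|---|
| $A,B$ maximal monotone | $W_0(d)<+\infty$ | Theorem 3.9 |
| $A,B$ maximal monotone, $S\ne\varnothing$ | $W_1(d)+\sum\lVert d_n-u\rVert^2<+\infty$ for some $u$ | Theorem 3.7 |
| Subdifferentials, $\inf\Phi>-\infty$ | $W_1(d)+V(d)<+\infty$ | Theorem 4.3 |
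| Subdifferentials, $\operatorname{Argmin}\Phi\neq\varnothing$ | $W_2(d)<+\infty$ | Theorem 4.3 |

Each condition is necessary in every Hilbert space. It is sufficient for $d$ to be the gap sequence of a problem in the class, provided that $d$ lies in a closed subspace of infinite codimension. This can always be arranged by passing to $\mathcal H\oplus\ell^2$.

Section 2 collects known facts. Section 3 treats resolvents and derives rates in infinite and in finite dimension. Section 4 treats proximity operators.

## 2 Auxiliary results

The letters $c$ and $C$ denote positive absolute constants whose values may change. We write $E=\operatorname{Fix}J_{\gamma A}J_{\gamma B}$, which is a closed convex set. When $S\neq\varnothing$, we let $\bar x$ be the projection of $x_0$ onto $E$ and set $r_n=\|x_n-\bar x\|$ and $R=r_0$.

**Fact 2.1** [14] *The resolvent $J$ of a maximal monotone operator is defined on all of $\mathcal H$ and satisfies*

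$$\|Jx-Jy\|^2+\|(x-Jx)-(y-Jy)\|^2\le\|x-y\|^2.\tag{5}$$

**Fact 2.2** [3, Proposition 3.2, Theorem 3.3, and (34)] *Let $S\neq\varnothing$. Then $(x_n,y_n)$ converges weakly to a point of $S$, and*

$$(\forall n\in\mathbb N)\quad\|d_n-u\|^2+\|d_n'+u\|^2\le r_n^2-r_{n+1}^2.\tag{6}$$

**Fact 2.3** [3, Theorem 4.6 and (63)] *Let $A=\partial f$ and $B=\partial g$, and suppose that $\varphi=\inf\Phi$ is finite. Then:*

- (i) *$\Phi(x_{n+1},y_{n+1})\le\Phi(x_{n+1},y_n)\le\Phi(x_n,y_n)$ for every $n\in\mathbb N$.*
- (ii) *For every $n\in\mathbb N$ and $(x,y)\in\operatorname{dom}f\times\operatorname{dom}g$,*
$$2\gamma\big(\Phi(x_{n+1},y_n)-\Phi(x,y)\big)+\|d_n-(y-x)\|^2\le\|x_n-x\|^2-\|x_{n+1}-x\|^2.\tag{7}$$
- (iii) *If $\Phi$ has a minimizer, then $\sum_{n\ge1}(\Phi(x_n,y_n)-\varphi)<+\infty$. Otherwise, $\|x_n\|\to+\infty$.*

We also need the dual form of Hardy's inequality [12] and the Hardy–Littlewood maximal inequality [11].

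**Fact 2.4** *Let $(a_n)_{n\in\mathbb N}$ be nonnegative numbers. Then:*

- (i) $\sum_n\big(\sum_{i\ge n}a_i\big)^2\le4\sum_n(n+1)^2a_n^2$.
- (ii) $\sum_i\big(\sup_{j\le i<k}\frac1{k-j}\sum_{n=j}^{k-1}a_n\big)^2\le C\sum_na_n^2$.

## 3 The gap sequences of two resolvents

### 3.1 Monotone interpolation

Set $\mathbb I=\{1,2,\dots\}\cup\{\infty\}$. For a sequence $w=(w_n)_{n\in\mathbb N}$ in a Hilbert space, write $\dot w_n=w_{n-1}-w_n$ for $n\geq1$. The index $\infty$ is formal, with the convention $w_\infty=\dot w_\infty=0$. Define

$$Q_w(j,k)=\langle w_j-w_k\mid\dot w_j-\dot w_k\rangle\qquad(j,k\in\mathbb I).\tag{8}$$

We say that $w$ *dominates* a sequence $e$, possibly in another Hilbert space, if

$$Q_w(j,k)\ge\|e_j-e_k\|^2\tag{9}$$

for all $j,k\in\mathbb I$, where $e_\infty=0$. In that case $\langle w_n\mid w_{n-1}-w_n\rangle\ge0$, so $(\|w_n\|)_{n\in\mathbb N}$ is nonincreasing. Note that $Q_w$ is symmetric, homogeneous of degree two in $w$, and additive under orthogonal direct sums.

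The first lemma reduces the construction of operators to that of a dominating sequence.

**Lemma 3.1** *Let $\mathcal G$ be a closed subspace of $\mathcal H$, let $u\in\mathcal G$, let $e$ be a sequence in $\mathcal G$, and let $w$ be a sequence in $\mathcal G^\perp$. Suppose that (9) holds for all $j,k$ in a set $\mathbb J\subset\mathbb I$. Let $B$ be the normal cone operator of $\mathcal G^\perp$ and let $x_0=w_0-u-e_0$. Then there is a maximal monotone operator $A$ such that:*

- (i) *$d_n=u+e_n$ whenever $\{1,\dots,n\}\subset\mathbb J$.*
- (ii) *If $\infty\in\mathbb J$, then $(-u,0)\in S$.*

*Proof.* Consider the pairs $\big(w_n-u-e_n,\ (\dot w_n+u+e_n)/\gamma\big)$, $n\in\mathbb J$. For the pairs with indices $j$ and $k$, the scalar product of the differences of the two components is $(Q_w(j,k)-\|e_j-e_k\|^2)/\gamma\ge0$. By Zorn's lemma, the pairs lie in the graph of a maximal monotone operator $A$.

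For finite $n\in\mathbb J$ we get $J_{\gamma A}w_{n-1}=w_n-u-e_n$. Since $J_{\gamma B}$ is the projector onto $\mathcal G^\perp$, induction gives $x_n=w_n-u-e_n$ and $y_n=w_n$ for the indices in (i). If $\infty\in\mathbb J$, then $J_{\gamma A}0=-u$ and $J_{\gamma B}(-u)=0$. $\square$

Dominating sequences will be assembled from two ingredients. The first is a decelerating motion on a line. It controls arbitrary local oscillations of $e$, but it is unbounded.

**Lemma 3.2** *Suppose that $W_0(e)<+\infty$, and let $\alpha$ be a real sequence with $\dot\alpha_n=1+\sum_{i\ge n}\|e_{i+1}-e_i\|^2$ for $n\geq1$. Then $Q_\alpha(j,k)\ge\|e_j-e_k\|^2$ for all integers $j,k\ge1$.*

*Proof.* Let $j<k$. Then $\alpha_j-\alpha_k\ge k-j$ and $\dot\alpha_j-\dot\alpha_k=\sum_{i=j}^{k-1}\|e_{i+1}-e_i\|^2$. Now apply the Cauchy–Schwarz inequality. $\square$

The second ingredient is a pulse of width about $\sqrt N$ that arrives at time $N$.

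**Lemma 3.3** *For every integer $N\ge1$, there are a sequence $w$ in $\mathbb R^{N+1}$ with $\|w_0\|=2$ and positive numbers $(\sigma_n)_{n\ge1}$ such that, with $\sigma_\infty=0$,*

$$Q_w(j,k)=(\sigma_j-\sigma_k)^2\ \text{ on }\mathbb I^2,\qquad\sigma_{n+1}-\sigma_n=\frac{N-n}{2n}\,\sigma_n,\qquad\sigma_N^2\ge\frac1{2\sqrt N}.\tag{10}$$

*Proof.* Let $L(\xi_0,\dots,\xi_N)=(\xi_1,\dots,\xi_N,0)$ and $J=(\mathrm{Id}+L)/2$. For every $\xi\in\mathbb R^{N+1}$,
$$\langle J\xi\mid\xi-J\xi\rangle=(\|\xi\|^2-\|L\xi\|^2)/4=\xi_0^2/4.$$
Put $b=\binom{2N}N$, $w_0=2b^{-1/2}\big(\binom Ni\big)_{0\le i\le N}$, and $w_n=J^nw_0$. Let $\sigma_n$ be half the zeroth coordinate of $w_{n-1}$. The identity above, applied to $\xi=w_{j-1}-w_{k-1}$ and to $\xi=w_{j-1}$, gives the formula for $Q_w$.

Vandermonde's identity yields $\|w_0\|=2$ and $\sigma_{n+1}=b^{-1/2}2^{-n}\binom{n+N}N$. Hence $\sigma_{n+1}/\sigma_n=(n+N)/(2n)$ and $\sigma_N^2=\sigma_{N+1}^2=4^{-N}b\ge1/(2\sqrt N)$. $\square$

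**Lemma 3.4** *For every integer $l\ge36$, there is a sequence $z$ in a Euclidean space such that $\|z_0\|\le Cl$, $Q_z\ge0$ on $\mathbb I^2$, and*

$$Q_z(j,k)\ge\frac{\min\{|j-k|,l\}^2}{l}\quad\text{whenever }|j-l^2|\le7l\text{ and }k\in\mathbb I.\tag{11}$$

*Proof.* Apply Lemma 3.3 with $N^\pm=l^2\pm9l$ to obtain $w^\pm$ and $\sigma^\pm$. For $n\in[N^-,N^+]$ we have $l^2/2\le n\le2l^2$, and therefore $|\sigma^\pm_{n+1}/\sigma^\pm_n-1|\le18/l\le1/2$. Throughout this interval, it follows that
$$\sigma_n^\pm\ge(1-18/l)^{18l}\,\sigma^\pm_{N^\pm}\ge c\,l^{-1/2}.$$
If $|n-l^2|\le8l$, then $|N^\pm-n|\ge l$, so (10) gives $|\sigma^\pm_{n+1}-\sigma^\pm_n|\ge c\,l^{-3/2}$.

Let $|j-l^2|\le7l$. The sequence $\sigma^-$ is nonincreasing on $[N^-,\infty]$. Hence $\sigma_j^--\sigma_k^-\ge c\,l^{-3/2}\min\{k-j,l\}$ for $k>j$. Likewise, $\sigma^+$ is nondecreasing on $[1,N^+]$, so $\sigma_j^+-\sigma_k^+\ge c\,l^{-3/2}\min\{j-k,l\}$ for $k<j$. It suffices to take $z=(l/c)(w^-\oplus w^+)$. $\square$

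We now truncate the motion of Lemma 3.2 and use the pulses to compensate for the error.

**Lemma 3.5** *Let $l\ge36$ be an integer, and suppose that $e_n=0$ whenever $|n-l^2|\ge3l$. Then $e$ is dominated by a sequence $w$ in a Euclidean space with $\|w_0\|^2\le Cl^2W_0(e)$.*

*Proof.* By homogeneity we may assume that $W_0(e)=1$. Then $\|e_n\|^2\le3l$ for all $n$. Take $\alpha$ as in Lemma 3.2 with $\alpha_{l^2}=0$, so that $1\le\dot\alpha_n\le2$ and $|\alpha_n|\le2|n-l^2|$.

Fix, independently of $l$, a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-5,5]$ and vanishes outside $[-6,6]$. Put $\chi_n=\chi((n-l^2)/l)$ and $a_n=\chi_n\alpha_n$. If $e_{n+1}=e_n$, then $\dot\alpha_{n+1}=\dot\alpha_n$, and
$$\dot a_n-\dot a_{n+1}=\alpha_n(\chi_{n-1}-2\chi_n+\chi_{n+1})+\dot\alpha_n(\chi_{n-1}-\chi_{n+1}).$$
The first and second differences of $(\chi_n)$ are bounded by $C/l$ and $C/l^2$. Consequently,

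$$|a_n|\le Cl,\qquad|\dot a_n|\le C,\qquad\text{and}\qquad e_{n+1}=e_n\ \Rightarrow\ |\dot a_n-\dot a_{n+1}|\le C/l.\tag{12}$$

We claim that there is an absolute constant $C_1$ such that, for $j<k$ in $\mathbb I$,

$$Q_a(j,k)\ge\|e_j-e_k\|^2-C_1\frac{\min\{k-j,l\}^2}l.\tag{13}$$

There are three cases.

- If $k-j\ge l$, which includes $k=\infty$, then $|Q_a(j,k)|$ and $\|e_j-e_k\|^2$ are both at most $Cl$.
- If $k-j<l$ and $e$ vanishes on $[j,k]$, then (12) gives $|Q_a(j,k)|\le C(k-j)^2/l$.
- If $k-j<l$ and $e$ does not vanish identically on $[j,k]$, then $\chi_n=1$ on $[j-1,k]$. Hence $Q_a(j,k)=Q_\alpha(j,k)$, and Lemma 3.2 applies.

This proves (13). Moreover, if neither $j$ nor $k$ is within $7l$ of $l^2$, then $Q_a(j,k)=0=\|e_j-e_k\|^2$. With $z$ from Lemma 3.4, the sequence $w=a\oplus\sqrt{C_1}\,z$ therefore dominates $e$. Since $a_0=0$, we have $\|w_0\|\le Cl$. $\square$

Write $\Lambda(e)=\sum_n\|e_n\|^2+W_1(e)$. For $l\ge1$, let $\lambda_l$ be the hat function that equals $1$ at $l^2$, vanishes outside $](l-1)^2,(l+1)^2[$, and is affine between consecutive squares. These functions sum to $1$ on $[1,+\infty[$, at most two of them are nonzero at any point, and $\lambda_l$ is $(1/l)$-Lipschitz.

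**Proposition 3.6** *If $\Lambda(e)<+\infty$, then $e$ is dominated by a sequence $w$ in $\ell^2$ with $\|w_0\|^2\le C\Lambda(e)$.*

*Proof.* Let $M=36^2$. Prefixing $M$ zeros to $e$ multiplies $\Lambda(e)$ by at most an absolute constant. If $w$ dominates the delayed sequence, then $(w_{n+M})_{n\in\mathbb N}$ dominates $e$, and $\|w_M\|\le\|w_0\|$. We may thus assume that $e_n=0$ for $n<M$.

Put $e^l_n=\lambda_l(n)e_n$. Then $e=\sum_{l\ge36}e^l$. For given $j,k\in\mathbb I$, at most four of the differences $e^l_j-e^l_k$ are nonzero, so

$$\|e_j-e_k\|^2\le4\sum_l\|e_j^l-e_k^l\|^2.\tag{14}$$

The increment $e^l_{n+1}-e^l_n$ vanishes unless $(l-1)^2\le n<(l+1)^2$. In that range, $l^2\le2(n+1)$ and
$$\|e^l_{n+1}-e^l_n\|\le\|e_{n+1}-e_n\|+\|e_n\|/l.$$
Each $n$ lies in at most two such ranges. Hence $\sum_ll^2W_0(e^l)\le8\Lambda(e)$.

Let $w^l$ dominate $e^l$ as in Lemma 3.5. Then $\sum_l\|w_n^l\|^2\le\sum_l\|w^l_0\|^2\le C\Lambda(e)$ for every $n$. Thus $w=2\bigoplus_lw^l$ is a sequence in $\ell^2$, and it dominates $e$ by (14). $\square$

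### 3.2 Asymptotic behavior

The following is our main result.

**Theorem 3.7**

- (i) *Let $A$ and $B$ be maximal monotone with $S\ne\varnothing$, and let $x_0\in\mathcal H$. Then, in addition to the conclusions of Fact 2.2,*
$$\sum_{n\in\mathbb N}(n+1)\big(\|d_{n+1}-d_n\|^2+\|d'_{n+1}-d'_n\|^2\big)\le2R^2.\tag{15}$$
*In particular, $\sum_n\|d_n-u\|^2+W_1(d)\le3R^2$.*

- (ii) *Conversely, let $d$ be a sequence in a closed subspace $\mathcal G\subset\mathcal H$ of infinite codimension. Suppose that $\sum_n\|d_n-u\|^2+W_1(d)<+\infty$ for some $u\in\mathcal H$. Then $d$ is the gap sequence of a triple $(A,B,x_0)$ in which $A$ is maximal monotone, $B$ is the normal cone operator of $\mathcal G^\perp$, $S\ne\varnothing$, and*
$$R^2\le C\Big(\sum_{n\in\mathbb N}\|d_n-u\|^2+W_1(d)\Big).$$

*Proof.* (i): Put $v_n=\|x_{n+1}-x_n\|$. Apply (5) to $J_{\gamma B}$ at $(x_n,x_{n+1})$ and to $J_{\gamma A}$ at $(y_n,y_{n+1})$. Adding the two inequalities gives
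$$\|d_{n+1}-d_n\|^2+\|d'_{n+1}-d'_n\|^2\le v_n^2-v_{n+1}^2.$$
Hence, whether or not $S$ is empty, $(v_n)_{n\in\mathbb N}$ is nonincreasing and

$$\sum_{i\ge n}\big(\|d_{i+1}-d_i\|^2+\|d'_{i+1}-d'_i\|^2\big)\le v_n^2.\tag{16}$$

Since $x_{n+1}-x_n=(d_n-u)+(d_n'+u)$, inequality (6) implies

$$v_n^2\le2(r_n^2-r_{n+1}^2).\tag{17}$$

Summing (16) over $n$ and using (17) gives (15). The last assertion then follows from (6).

(ii): Since $d_n\to u$, we have $u\in\mathcal G$. Put $e_n=d_n-u$. The space $\mathcal G^\perp$ contains a copy of $\ell^2$, so Proposition 3.6 supplies a sequence $w$ in $\mathcal G^\perp$ that dominates $e$. Apply Lemma 3.1 with $\mathbb J=\mathbb I$. Since $-u\in E$, we obtain $R^2\le\|x_0+u\|^2=\|w_0\|^2+\|e_0\|^2\le C\Lambda(e)$. $\square$

**Remark 3.8**

- (i) Combining the monotonicity of $(v_n)$ with its square summability is a classical device; see [6, 8]. Tight residual bounds for one resolvent are in [10], and residual bounds for two mappings in geodesic spaces are in [13]. Those results concern $x_{n+1}-x_n$, in which the two dual errors may cancel.
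- (ii) Prescribing an orbit and then extending the operator is the interpolation idea used in performance estimation [16, 17]. The averaged shift in Lemma 3.3 is a familiar extremal example for Krasnosel'skiĭ–Mann iterations [7]. Inverse results in a similar spirit are known for GMRES [9] and for slow convergence of alternating projections [4]. We know of no earlier characterization of the gap sequences of (1).
- (iii) The constant $2$ in (15) is optimal. On $\mathbb C$, let $\gamma A=\gamma B$ be multiplication by $\mathrm i\theta$, where $\theta>0$, and put $\zeta=(1+\mathrm i\theta)^{-1}$. Then (5) and (16) are equalities. The left side of (15) equals $R^2|1+\zeta|^2/(1+|\zeta|^2)$, which tends to $2R^2$ as $\theta\to0$.
- (iv) Part (ii) prescribes $d$ only. Prescribing both $d$ and $d'$ would determine the whole orbit up to translation.

Without the assumption $S\neq\varnothing$, the same tools give the following.

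**Theorem 3.9** *Every gap sequence satisfies $W_0(d)\le\|x_1-x_0\|^2$. Conversely, every sequence $d$ in a proper closed subspace of $\mathcal H$ with $W_0(d)<+\infty$ is a gap sequence.*

*Proof.* The first assertion follows from (16). For the second, apply Lemma 3.2 with $e=d$ and place $\alpha$ on a line orthogonal to the subspace. Then use Lemma 3.1 with $u=0$ and $\mathbb J=\{1,2,\dots\}$. $\square$

### 3.3 Applications

In this section, a *solvable problem* is a triple $(A,B,x_0)$ with $A,B$ maximal monotone and $S\neq\varnothing$.

#### 3.3.1 The optimal rate of dual convergence

**Corollary 3.10** *Every solvable problem satisfies:*

- (i) *$\|d_n-u\|^2+\|d'_n+u\|^2\le2R^2/\sqrt{2n+1}$ for all $n\in\mathbb N$.*
- (ii) *$\sum_{n\ge1}n^{-1/2}\sup_{k\ge n}\|d_k-u\|^2\le12R^2$ and $\|d_n-u\|=o(n^{-1/4})$.*

*If $\mathcal H$ is infinite-dimensional, these estimates are sharp in the following senses.*

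- (iii) *For every $N\ge1$, some solvable problem has $\|d_N-u\|\ge R\,(64N)^{-1/4}>0$.*
- (iv) *If $(\varepsilon_n)_{n\geq1}$ is nonnegative and nonincreasing with $\sum n^{-1/2}\varepsilon_n^2<+\infty$, then some solvable problem has $\sup_{k\ge n}\|d_k-u\|\ge\varepsilon_n$ for all $n\ge1$.*
- (v) *If $0<\eta_n\to0$, then some solvable problem has $\limsup n^{1/4}\|d_n-u\|/\eta_n=+\infty$.*

*Proof.* (i): By (17) and the monotonicity of $(v_n)$,

$$nv_n^2\le2(R^2-r_n^2)\quad\text{and}\quad(n+1)v_n^2\le2(R^2-r_{n+1}^2).\tag{18}$$

Put $t=r_n^2+r_{n+1}^2$. Since $0\le r_n-r_{n+1}\le v_n$,
$$(r_n^2-r_{n+1}^2)^2\le2tv_n^2\le\frac{4t(2R^2-t)}{2n+1}\le\frac{4R^4}{2n+1}.$$
Now use (6).

(ii): Put $e_n=d_n-u$. On the block $2^l\le n<2^{l+1}$, let $M_l$ be the maximum of $\|e_n\|^2$, let $a_l$ be the sum of $\|e_n\|^2$, and let $b_l$ be the sum of $(n+1)\|e_{n+1}-e_n\|^2$. By the Cauchy–Schwarz inequality, two values of $\|e_n\|^2$ on the block differ by at most $2(2^{-l}a_lb_l)^{1/2}$. Comparing the maximum with the mean $2^{-l}a_l$ gives $2^{l/2}M_l\le2a_l+b_l$.

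By (6) and (15), $\sum_l2^{l/2}M_l\le4R^2$, which implies $\|e_n\|=o(n^{-1/4})$. The series in (ii) is at most
$$\sum_lM_l\sum_{1\le n<2^{l+1}}n^{-1/2}\le8\sqrt2\,R^2.$$

(iii): Let $\mathcal G$ be a line, identified with $\mathbb R$. Apply Lemma 3.1 with $w$ from Lemma 3.3, $u=e_0=0$, and $e_n=\sigma_n$ for $n\geq1$. Then $\|d_N\|\ge(4N)^{-1/4}$ and $0<R\le2$.

(iv) and (v): We have $\sum_n\lambda_l(n)^2\le4l$ and $W_1(\lambda_l)\le16l$. The hat functions with even indices have disjoint supports, and so do their increments. Therefore

$$e=\sum_{l\text{ even}}h_l\lambda_l\quad\Longrightarrow\quad e_{l^2}=h_l\ \ (l\text{ even})\quad\text{and}\quad\Lambda(e)\le20\sum_{l\text{ even}}l\,h_l^2.\tag{19}$$

If the last series converges, then by Theorem 3.7(ii) the sequence $e$, placed on a line, is the gap sequence of a solvable problem with $u=0$.

For (iv), take $h_{2^{s+1}}=\varepsilon_{4^s}$ for $s\in\mathbb N$, and $h_l=0$ otherwise. The series converges by condensation, and $e_{4^{s+1}}\ge\varepsilon_n$ for $4^s\le n\le4^{s+1}$.

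For (v), choose even integers $l_1<l_2<\cdots$ with $\eta_{l_s^2}\le4^{-s}$. Take $h_{l_s}=2^{-s}l_s^{-1/2}$, and $h_l=0$ otherwise. $\square$

**Remark 3.11** The order $n^{-1/4}$ in (i) is not new. It follows from [2, Theorem 3.4], applied to the firmly nonexpansive operators $J_{\gamma B}-u$ and $J_{\gamma A}(\cdot+u)$, which share the fixed point $\bar x$. Our proof of (i) is a version of that argument. Item (iii) shows that the iteration bound of order $\varepsilon^{-4}$ given there is optimal in Hilbert space, even when one operator is the projector onto a hyperplane.

#### 3.3.2 Euclidean spaces

In finite dimension the exponent $1/4$ can be improved, but only slightly. Let $\omega_D$ be the supremum of those $\omega$ for which some constant $K$ satisfies $\|d_n-u\|\le KR\,(n+1)^{-\omega}$ for all $n$ and all solvable problems in $\mathbb R^D$.

**Theorem 3.12** *Every solvable problem in $\mathbb R^D$ satisfies*

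$$(\forall n\in\mathbb N)\quad\|d_n-u\|\le R\Big(\frac{192}{n+1}\Big)^{D/(4D-2)}.\tag{20}$$

*Moreover, for $D\ge5$,*

$$\frac14+\frac1{8D-4}\le\omega_D\le\frac14+\frac{17}{4D-4}.\tag{21}$$

*Proof.* We first prove (20), which gives the left inequality in (21). Assume that $d_n\ne u$, and put $a=\|d_n-u\|/R$ and $p=\lceil(n+1)a^2/8\rceil$. For $0\le h<p$, (16) and (18) give
$$\|d_{n+h}-d_n\|^2\le hv_n^2\le\frac{2hR^2}{n+1}\le\frac{a^2R^2}4,$$
so $\|d_{n+h}-u\|\ge aR/2$. By (6), for every $h\ge p$,
$$\frac{pa^2R^2}4\le r_n^2-r_{n+h}^2\le\min\{R^2,\ 2R\|x_n-x_{n+h}\|\}.$$
Thus $\delta=pa^2/8$ is at most $1/2$. Since $J_{\gamma A}J_{\gamma B}$ is nonexpansive, $\|x_j-x_{j+h}\|\ge\|x_n-x_{n+h}\|\ge\delta R$ whenever $j\le n$ and $h\ge p$.

The points $x_0,x_p,\dots,x_{p\lfloor n/p\rfloor}$ are therefore $\delta R$-separated in a ball of radius $R$. Comparing volumes gives $(n+1)/p\le(3/\delta)^D$, that is, $(n+1)p^{D-1}a^{2D}\le24^D$. As $p\ge(n+1)a^2/8$, we obtain $(n+1)^Da^{4D-2}\le192^D$, which is (20).

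For the right inequality, put $q=\lfloor(D-1)/2\rfloor\ge2$. Let $m$ be an integer that is sufficiently large in terms of $q$. Set
$$T=m^{q+2},\quad N=m^{2q+1},\quad\beta=\frac{m^{-4}}T,\quad\kappa=m^{-3}T,\quad\theta_s=\frac{m^{-s}}T\ \ (0\le s<q),$$
and let $t_n=\max\{0,1-(N-n)/T\}$ for $0\le n\le N$. In $\mathbb C^q=\mathbb R^{2q}$, define $w_0=(1,\dots,1)$ and, for $1\le n\le N$,
$$w_{n,s}=w_{n-1,s}/\zeta_{n,s},\qquad\text{where}\quad\zeta_{n,s}=1+\beta t_n+\mathrm i(1-\kappa\beta t_n)\theta_s.$$
Thus $\dot w_{n,s}=(\zeta_{n,s}-1)w_{n,s}$.

Fix $1\le j<k\le N$ and put
$$h=k-j,\quad\phi_s=\sum_{n=j+1}^k\arg\zeta_{n,s},\quad\rho_s=|w_{j,s}||w_{k,s}|,\quad Y=\tfrac12(\|w_j\|^2-\|w_k\|^2).$$
Expanding (8) gives
$$Q_w(j,k)=\beta\,\frac{t_j+t_k}2\,\|w_j-w_k\|^2+\beta(t_k-t_j)\Big(\sum_s\kappa\theta_s\rho_s\sin\phi_s-Y\Big).$$
Since $\|w_j-w_k\|^2\ge2\sum_s\rho_s(1-\cos\phi_s)$, it follows that

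$$Q_w(j,k)\ge\beta(t_k-t_j)Z,\quad\text{where}\quad Z=\sum_s\rho_s\big(1-\cos\phi_s+m^{-3-s}\sin\phi_s\big)-Y.\tag{22}$$

We have $0\le|\zeta_{n,s}|^2-1\le3\beta t_n+T^{-2}$. The sum of these bounds over all $n\le N$ is at most $4m^{-3}$. Their sum over $j<n\le k$ is also at most $4m^{-4}h/T$. Hence, for large $m$,
$$\tfrac12\le\rho_s\le1,\qquad\tfrac12h\theta_s\le\phi_s\le h\theta_s,\qquad Y\le2q\min\{m^{-3},m^{-4}h/T\}.$$

If $h\le T$, all the angles $\phi_s$ lie in $[0,1]$. Keeping only the term $s=0$ gives $Z\ge(m^{-3}/8-2qm^{-4})h/T$.

If $h>T$, then $h\theta_0>1\ge h\theta_{q-1}$, so some $s$ satisfies $1/m<h\theta_s\le1$. This gives $Z\ge cm^{-2}-3qm^{-3}$.

In both cases, for large $m$,
$$Z\ge\tfrac1{10}m^{-3}\min\{1,h/T\}\ge\tfrac1{10}m^{-3}(t_k-t_j).$$

Put $e_n=(\beta m^{-3}/10)^{1/2}t_n$. By (22), and since $Q_w(j,\infty)=\beta t_j\|w_j\|^2\ge e_j^2$, inequality (9) holds on $\mathbb J=\{1,\dots,N,\infty\}$. Lemma 3.1 yields a solvable problem in $\mathbb R^D$ with $u=0$, $R\le\sqrt q$, and
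$$\|d_N\|=10^{-1/2}m^{-(q+9)/2}=10^{-1/2}N^{-\frac14-\frac{17}{4(2q+1)}}.$$
Let $m\to+\infty$ and use $2q+1\ge D-1$. $\square$

The scalar sequences in the proof of Corollary 3.10(v) can violate (20) for every $D$ and $R$. Hence the codimension hypothesis cannot be dropped from Theorem 3.7(ii). We do not determine the exact value of $\omega_D$.

## 4 The gap sequences of two proximity operators

We now take $A=\partial f$ and $B=\partial g$ with $f,g\in\Gamma_0(\mathcal H)$, and define $\Phi$ by (4).

### 4.1 Convex interpolation

For a sequence $w$ and real numbers $(F_n)_{n\ge1}$, set
$$\Delta(j,k)=F_j-F_k-\langle\dot w_k\mid w_j-w_k\rangle.$$
The counterpart of domination is the following set of conditions, required for all integers $j,k,n\ge1$:

$$\Delta(j,k)\ge\tfrac12\|d_j-d_k\|^2,\qquad F_n\ge0,\qquad\langle\dot w_n\mid w_n\rangle\le0,\qquad\text{and}\quad\dot w_n\to0.\tag{23}$$

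**Lemma 4.1** *Let $d$ lie in a closed subspace $\mathcal G$, let $w$ lie in $\mathcal G^\perp$, and assume (23). Let $g$ be the indicator function of $\mathcal G^\perp$. Then there is $f\in\Gamma_0(\mathcal H)$ such that $\Phi\ge0$ and such that $x_n=w_n-d_n$ and $y_n=w_n$ satisfy (1).*

*Proof.* For $k\ge1$, $p\in\mathcal G$, and $q\in\mathcal G^\perp$, put
$$h_k(p+q)=F_k+\langle\dot w_k\mid q-w_k\rangle+\tfrac12\|p+d_k\|^2-\tfrac12\|p\|^2.$$
This is a continuous affine function with gradient $\dot w_k+d_k=y_{k-1}-x_k$. Moreover,
$$h_j(x_j)-h_k(x_j)=\Delta(j,k)-\tfrac12\|d_j-d_k\|^2\ge0.$$
Hence $f=\gamma^{-1}\sup_kh_k$ belongs to $\Gamma_0(\mathcal H)$, and $y_{j-1}-x_j\in\gamma\partial f(x_j)$ for $j\geq1$. Since $y_n$ is the projection of $x_n$ onto $\mathcal G^\perp$, (1) holds.

Finally, for $y\in\mathcal G^\perp$ and every $k\geq1$,
$$\gamma\Phi(p+q,y)\ge h_k(p+q)+\tfrac12\|p\|^2\ge\langle\dot w_k\mid q\rangle.$$
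The right side tends to $0$ as $k\to+\infty$. $\square$

**Proposition 4.2** *If $W_1(d)+V(d)<+\infty$, then (23) holds for some sequence $w$ in $\ell^2$ and some $(F_n)_{n\geq1}$. If $W_2(d)<+\infty$, then the preceding hypothesis is satisfied and $w$ can be chosen bounded.*

*Proof.* For $l\in\mathbb N$, let $V_l$ be the quadratic variation of $(d_n)_{n\ge2^l}$, and put $c_l=(V_l-V_{l+1})^{1/2}$. For $p\le q$ we have $V_p\ge\|d_{2^p}-d_{2^q}\|^2+V_q$. Therefore

$$\|d_{2^p}-d_{2^q}\|^2\le\sum_{l=p}^{q-1}c_l^2\qquad\text{and}\qquad\sum_lc_l^2\le V(d).\tag{24}$$

Let $I_l=[2^l,2^{l+1}]$. For $2^l\le i<2^{l+1}$, define
$$m_i=\max\Big\{2^{-l}c_l,\ \max_{2^l\le j\le i<k\le2^{l+1}}\frac{\|d_k-d_j\|}{k-j}\Big\},\qquad\mu_l=\Big(\sum_{2^l\le i<2^{l+1}}m_i^2\Big)^{1/2}.$$
Fact 2.4(ii) gives

$$\mu_l^2\le2^{-l}c_l^2+C\sum_{2^l\le i<2^{l+1}}\|d_{i+1}-d_i\|^2,\qquad\text{whence}\qquad\sum_l2^l\mu_l^2<+\infty.\tag{25}$$

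We build one coordinate of $w$ for each $l$. Put
$$\beta_n^l=\mu_l+\mu_l^{-1}\sum_{\max\{n,2^l\}\le i<2^{l+1}}m_i^2\quad(1\le n\le2^{l+1}),\qquad\beta_n^l=0\quad(n>2^{l+1}),$$
with $\beta^l=0$ if $\mu_l=0$. This sequence is nonincreasing and takes values in $[0,2\mu_l]$. Set
$$\bar\beta_i^l=\frac{\beta^l_{i-1}+\beta^l_i}2,\qquad w^l_n=-\sum_{i=1}^n\beta_i^l,\qquad F_n^l=\sum_{i>n}\beta_i^l\bar\beta_i^l.$$
Then $\dot w^l_n=\beta^l_n$. For $1\le j<k$, the associated function $\Delta_l$ satisfies
$$\Delta_l(j,k)=\sum_{i=j+1}^k\beta^l_i(\bar\beta^l_i-\beta^l_k),\qquad\Delta_l(k,j)=\sum_{i=j+1}^k\beta^l_i(\beta^l_j-\bar\beta^l_i).$$
Let $\delta_l(j,k)$ be the smaller of these two numbers. It is nonnegative and does not decrease when $[j,k]$ is enlarged.

Suppose that $[j,k]\subset I_l$. For $j<i\le k$ we have $\beta_i^l\ge\mu_l$ and $\mu_l(\beta^l_{i-1}-\beta^l_i)=m_{i-1}^2$. Since $\sum_{i=j+1}^k(k-i+\frac12)=\sum_{i=j+1}^k(i-j-\frac12)=\frac12(k-j)^2$, we obtain

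$$\delta_l(j,k)\ge\tfrac12(k-j)^2\min_{j\le i<k}m_i^2\ge\tfrac12\|d_j-d_k\|^2.\tag{26}$$

The first inequality in (26) also gives $\delta_l(2^l,2^{l+1})\ge c_l^2/2$.

If $[j,k]$ is contained in no $I_l$, let $2^p$ and $2^q$ be the smallest and largest powers of two in it. By (24) and (26),
$$\|d_j-d_k\|^2\le3\big(\|d_j-d_{2^p}\|^2+\|d_{2^p}-d_{2^q}\|^2+\|d_{2^q}-d_k\|^2\big)\le6\sum_l\delta_l(j,k).$$
Thus $\|d_j-d_k\|^2\le6\sum_l\delta_l(j,k)$ in all cases.

Now set $w_n=\sqrt3\,(w_n^l)_{l\in\mathbb N}$ and $F_n=3\sum_lF_n^l$. These are well defined by (25), because $|w_n^l|\le2n\mu_l$ and $0\le F_n^l\le2^{l+3}\mu_l^2$. We have $\Delta=3\sum_l\Delta_l$, which proves the first condition in (23). The others follow from $F_n^l\geq0$, from $w_n^l\le0\le\dot w_n^l$, and from $\|\dot w_n\|^2\le12\sum_{2^{l+1}\ge n}\mu_l^2\to0$.

Finally, suppose that $W_2(d)<+\infty$, and put $L_n=\sum_{i\ge n}\|d_{i+1}-d_i\|$. Fact 2.4(i) gives $\sum_nL_n^2\le4W_2(d)$. Hence $V(d)\le L_0^2<+\infty$ and
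$$\sum_l2^lc_l^2\le\sum_l2^lL_{2^l}^2\le2\sum_nL_n^2<+\infty.$$
By (25), $\sum_l4^l\mu_l^2<+\infty$. Since $|w_n^l|\le2^{l+2}\mu_l$, the sequence $w$ is bounded. $\square$

### 4.2 Asymptotic behavior

**Theorem 4.3** *Let $d$ be the gap sequence of $(\partial f,\partial g,x_0)$, where $f,g\in\Gamma_0(\mathcal H)$.*

- (i) *If $\Phi$ is bounded below, then $W_1(d)+V(d)<+\infty$.*
- (ii) *If $\Phi$ has a minimizer, then $W_2(d)<+\infty$.*

*Conversely, let $d$ be a sequence in a closed subspace of $\mathcal H$ of infinite codimension.*

- (iii) *If $W_1(d)+V(d)<+\infty$, then $d$ is the gap sequence of some $(\partial f,\partial g,x_0)$ for which $\Phi$ is bounded below.*
- (iv) *If $W_2(d)<+\infty$, then $d$ is the gap sequence of some $(\partial f,\partial g,x_0)$ for which $\Phi$ has a minimizer.*

*Proof.* (i): For $n\ge1$, put $\psi_n=2\gamma(\Phi(x_n,y_n)-\inf\Phi)$. These numbers are finite, nonnegative, and nonincreasing. Take $(x,y)=(x_j,y_j)$ in (7) and use Fact 2.3(i). For $n\ge j\ge1$, this gives

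$$\|d_n-d_j\|^2\le\psi_j-\psi_{n+1}+\|x_n-x_j\|^2-\|x_{n+1}-x_j\|^2.\tag{27}$$

The choice $j=n$ yields $v_n^2\le\psi_n-\psi_{n+1}$. By (16), $W_1(d)\le\sum_nv_n^2<+\infty$.

Now let $1\le j<k$, and put $U=\sum_{i=j}^{k-1}(i+1)\|d_{i+1}-d_i\|^2$. Summing (27) gives
$$\sum_{n=j}^{k-1}\|d_n-d_j\|^2\le(k-j)(\psi_j-\psi_k).$$
The Cauchy–Schwarz inequality gives
$$\sum_{n=j}^{k-1}\|d_k-d_n\|^2\le U\sum_{n=j}^{k-1}\sum_{i=n}^{k-1}\frac1{i+1}=U\sum_{i=j}^{k-1}\frac{i-j+1}{i+1}\le(k-j)U.$$
Averaging $\|d_k-d_j\|^2\le2\|d_n-d_j\|^2+2\|d_k-d_n\|^2$ over $j\le n<k$, we obtain

$$\|d_k-d_j\|^2\le2(\psi_j-\psi_k)+2\sum_{i=j}^{k-1}(i+1)\|d_{i+1}-d_i\|^2.\tag{28}$$

The right side is additive over adjacent intervals. Hence $(d_n)_{n\ge1}$ has quadratic variation at most $2\psi_1+2W_1(d)$, and so $V(d)<+\infty$.

(ii): By Fact 2.3(iii),
$$\sum_{n\ge1}nv_n^2\le\sum_{n\ge1}n(\psi_n-\psi_{n+1})\le\sum_{n\ge1}\psi_n<+\infty.$$
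Multiplying (16) by $n+1$ and summing gives $W_2(d)\le2\sum_n(n+1)v_n^2<+\infty$.

(iii): Combine Proposition 4.2 with Lemma 4.1.

(iv): The same construction now has $w$ bounded, so $x_n=w_n-d_n$ is bounded. By Fact 2.3(iii), $\Phi$ has a minimizer. $\square$

**Remark 4.4**

- (i) When $\Phi$ is bounded below, strong convergence of $d$ is due to Acker and Prestel [1], and the limit is identified in [3, Theorem 4.6(iii)]. Finite quadratic variation is strictly stronger than convergence.
- (ii) When $\Phi$ has a minimizer, the residual rate $o(1/n)$, which is closely related to the first step in the proof of (ii), is known; see [5, section 3] and [8]. Constructing a convex function as a supremum of prescribed affine functions, as in Lemma 4.1, is classical [15, 17].

### 4.3 An application to the length of the dual orbit

**Corollary 4.5** *If $\Phi$ has a minimizer, then the gap sequence has finite length, and the tail lengths $L_n=\sum_{i\ge n}\|d_{i+1}-d_i\|$ are square summable. In infinite dimension, the length can be infinite when $\Phi$ is merely bounded below. It can also be infinite for general maximal monotone operators with $S\neq\varnothing$.*

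*Proof.* The first assertion follows from Theorem 4.3(ii) and Fact 2.4(i). For the others, take $e$ as in (19) with $h_l=1/(l\log l)$. Then $\Lambda(e)<+\infty$. Arguing as in (14), we also get
$$V(e)\le4\sum_{l\text{ even}}V(h_l\lambda_l)\le16\sum_{l\text{ even}}h_l^2<+\infty.$$
However, the length of $e$ is $2\sum_{l\text{ even}}h_l=+\infty$. Apply Theorems 4.3(iii) and 3.7(ii). $\square$
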